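# Three Hidden Layers Miss the Optimal Width–Radius Law by an Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

At a sufficiently large fixed depth, networks with the Dyadic–Triangular Activation approximate the unit $\beta$-Hölder ball on $[0,1]^d$ as well as metric entropy allows. With width $N$ and parameters bounded by $T$, the error has order $[N^2\log(eNT)]^{-\beta/d}$. We determine what becomes of this law with three hidden layers. For $N\ge C$ and $T\ge N^C$, the optimal $L^p$ error has order
$$\left[\frac{\log^{(\Theta(N))}T}{N^2\log T}\right]^{\beta/d},$$
where $\log^{(k)}$ is the $k$-fold iterated logarithm. The width needed to reach the entropy bound therefore has order $\log^*T$, and no fixed width suffices. The obstruction persists at every fixed depth if the exponential branch of the activation is used in only one layer. Five hidden layers reach the entropy bound at every width above a constant. In regression with $M$ observations, the optimal width–radius curve of three-layer networks ends at width $\Theta(\log^*M)$.

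## 1 Introduction

A superexpressive activation lets a network of fixed size approximate every continuous function. The target must then be stored in the digits of the weights. A natural cost is $\log T$, where the parameter radius $T$ is the largest modulus of a weight or bias. For a Lipschitz activation and the unit $\beta$-Hölder ball on $[0,1]^d$, metric entropy shows that error $\varepsilon$ requires $\log T\gtrsim\varepsilon^{-d/\beta}$.

Li, Shen, Yang, and Zhang (2026) attained this limit with the Dyadic–Triangular Activation (DTA), which joins an exponential branch to a triangular wave. At a sufficiently large fixed depth, they found that the optimal error at width $N$ has order
$$[N^2\log(eNT)]^{-\beta/d}.\tag{1.1}$$
They also gave two small networks. The one with six hidden layers has $\log T\lesssim\varepsilon^{-d/\beta}$, while the one with four loses a factor $\log(1/\varepsilon)$. The same loss appears in the three-layer floor–exponential network of Cheng, Wang, and Wang (2026).

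Can a network be deep enough to approximate everything, yet too shallow to use its digits efficiently? Counting parameters cannot decide this, because the entropy bound has the same order at every fixed depth. We show that the answer is yes, and we measure the loss.

### 1.1 Main contributions

With three hidden layers, the budget $N^2\log T$ in (1.1) is divided by a logarithm of $T$ iterated $\Theta(N)$ times (Theorem 2.1). At each fixed width $N\ge C$, the least radius $T_\varepsilon$ giving worst-case error $\varepsilon$ therefore satisfies
$$\varepsilon^{-d/\beta}\log^{(CN)}(1/\varepsilon)\lesssim\log T_\varepsilon\lesssim\varepsilon^{-d/\beta}\log^{(\lfloor N/C\rfloor)}(1/\varepsilon).\tag{1.2}$$
The lower bound covers all real weights and biases of the given radius. There are three further results.

- **One exponential layer is never enough.** A lower bound of this form holds at every fixed depth if only one layer uses the exponential branch (Theorem 2.2). The four-layer network of Li et al. is of this kind, and their six-layer network is not.
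- **Five hidden layers are enough.** They attain (1.1) for all $N\ge C$ and $T\ge N^C$ (Theorem 2.3).
- **The regression curve ends early.** At depth three, width can be exchanged for radius at the minimax rate down to width $\Theta(\log^*M)$, and no further (Corollary 2.1).

The upper bound adds tables at different resolutions. Each further pair of tables replaces the overhead by its logarithm.

For the lower bound, we use a target that varies on $3N+1$ widely separated scales. Unless the network's curvature changes at a scale, reproducing that scale forces a new approximate integer relation among $2N$ output coefficients. There is room for only $N$ changes of the first kind and $2N$ of the second.

### 1.2 Related work and comparison

Table 1 lists the known overheads at fixed size.

**Table 1.** Factor multiplying $\varepsilon^{-d/\beta}$ in the cost of error $\varepsilon$. The cost is total bit length for Cheng et al. and $\log T$ otherwise.

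| Reference | Activation | Hidden layers | Upper bound | Lower bound |
|---|---|---|---|---|
| Li et al. (2026) | DTA | 4 | $\log(1/\varepsilon)$ | $1$ |
| Li et al. (2026) | DTA | 6 | $1$ | $1$ |
| Cheng et al. (2026) | floor–exponential | 3 | $\log(1/\varepsilon)$ | $1$ |
| Cheng et al. (2026) | purpose-built lookup | 2 | $1$ | $1$ |
| This paper | DTA | 3 | $\log^{(\lfloor N/C\rfloor)}(1/\varepsilon)$ | $\log^{(CN)}(1/\varepsilon)$ |
| This paper | DTA | 5 | $1$ | $1$ |

**Fixed-size approximation.** Elementary superexpressive activations were introduced by Yarotsky (2021) and Shen, Yang, and Zhang (2022). Fan et al. (2026) gave explicit radius bounds, and Chen, Ye, and Zhang (2026) extended (1.1) to the uniform norm and to spheres. To our knowledge, all earlier lower bounds on the radius of a universal architecture compare covering and packing numbers. The lookup activation in Table 1 shows that a stronger bound on stored bits must use the specific activation.

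**Storage of increments.** Our constructions take the parity formula, the array of codes, and the two-stage decoder from Li et al. (2026). Reading a table in three layers follows Shen, Yang, and Zhang (2021) and Cheng et al. (2026). Coarse values with fine corrections appear in Yarotsky (2018) and in the prefix-sum structure of Jacobson (1989). Viola (2009) bounded the redundancy of prefix-sum structures with arbitrary decoders. Linear storage is possible in that model, so those bounds do not yield (1.2).

**Tools for the lower bound.** We linearize by Taylor expansion in the manner of Bombieri and Pila (1989). Lemma A.2 is the abelian case of the factorization theorem of Green and Tao (2012), reproved to track the degree. Appendix B uses an extremal sublattice as in Grayson (1984), and the shattering lemma of Natarajan (1989) and Haussler and Long (1995).

## 2 Setting and main results

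### 2.1 Network classes and notation

Let $\tau(t)=\operatorname{dist}(t,2\mathbb Z)$ and
$$\mathtt{DTA}(t)=\begin{cases}2^t-1,&t<0,\\ \tau(t),&t\ge0.\end{cases}$$
This function is the identity on $[0,1]$.

We write $\{t\}$ for the fractional part and $\|t\|_{\mathbb T}$ for the distance to $\mathbb Z$. For vectors and matrices, $|\cdot|$ is the largest modulus of an entry. The $k$-fold iterates of $\exp$ and of $t\mapsto\max\{1,\log t\}$ are $\exp^{(k)}$ and $\log^{(k)}$. The least $k$ with $\log^{(k)}T=1$ is $\log^*T$.

Fix $d\in\mathbb N$, $\beta\in(0,1]$, and $p\in(0,\infty)$. The class $\mathcal H^\beta$ consists of the functions $f:[0,1]^d\to[-1,1]$ with $|f(x)-f(y)|\le|x-y|^\beta$. The class $\mathcal F(N,L,T)$ consists of fully connected DTA networks with at most $L$ hidden layers, width at most $N$, and radius at most $T$, with outputs clipped to $[-1,1]$. Put
$$\mathcal E(N,L,T)=\sup_{f\in\mathcal H^\beta}\inf_{g\in\mathcal F(N,L,T)}\|f-g\|_{L^p}.$$
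The entropy bound of Li et al. (2026, Theorem 2.5) states that, for all $N,T\ge1$,
$$\mathcal E(N,L,T)\ge c(d,\beta,p,L)\,[N^2\log(eNT)]^{-\beta/d}.\tag{2.1}$$

### 2.2 Approximation theorems

In each statement, $C$ is a positive integer depending only on $d,\beta,p$.

**Theorem 2.1 (Width–radius law at depth three).** *For $N\ge C$ and $T\ge N^C$,*
$$\frac1C\left[\frac{\log^{(CN)}T}{N^2\log T}\right]^{\beta/d}\le\mathcal E(N,3,T)\le C\left[\frac{\log^{(\lfloor N/C\rfloor)}T}{N^2\log T}\right]^{\beta/d}.$$

In this range, (1.1) holds at depth three when $N\ge C\log^*T$. When $N\le(\log^*T)/(2C)$, it fails by a factor tending to infinity with $T$.

**Theorem 2.2 (Lower bound beyond entropy).** *Let $\mathcal G$ be one of the following classes of clipped networks of width at most $N$ and radius at most $T$:*

- *(a) $\mathcal F(N,3,T)$, with $L=3$;*
- *(b) the networks in $\mathcal F(N,L,T)$ in which at most one hidden layer has a negative preactivation somewhere on $[0,1]^d$;*
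- *(c) the networks with at most $L=3$ hidden layers whose activation is $2^t-1$ for $t<0$ and $\lfloor t\rfloor$ for $t\ge0$.*

*If $A\ge1$ and $T\ge\exp^{(CNL)}(A)$, then*
$$\sup_{f\in\mathcal H^\beta}\inf_{g\in\mathcal G}\|f-g\|_{L^p}\ge(A/\log T)^{\beta/d}.$$

Case (c) is the floor–exponential activation of Cheng et al. (2026).

**Theorem 2.3 (Five hidden layers).** *For $N\ge C$ and $T\ge N^C$, we have $\mathcal E(N,5,T)\asymp[N^2\log T]^{-\beta/d}$.*

### 2.3 Consequence for regression

Suppose that $f\in\mathcal H^\beta$ is observed at $M$ i.i.d. points with bounded density, under independent centered sub-Gaussian noise. Take $p=2$ and fix $L$. Li et al. (2026, (1.2)) show that $M^{-1}$-approximate least squares over $\mathcal F(N,L,T)$ has worst-case squared risk
$$\lesssim\mathcal E(N,L,T)^2+M^{-1}N^2\log(eMNT).\tag{2.2}$$

**Corollary 2.1.** *Let $N\ge C$, $T\ge N^C$, and $N^2\log T\asymp M^{d/(2\beta+d)}$ as $M\to\infty$.*

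- *(i) If $N\ge C\log^*M$, least squares over $\mathcal F(N,3,T)$ has risk $\mathcal O(M^{-2\beta/(2\beta+d)})$.*
- *(ii) If $N\le(\log^*M)/C$ and the design is uniform, every estimator with values in $\mathcal F(N,3,T)$ exceeds this worst-case rate by a factor tending to infinity.*

*Proof.* The hypotheses give $\log M\lesssim\log T\lesssim M$, so $\log^*T=\log^*M+\mathcal O(1)$. Part (i) follows from (2.2) and Theorem 2.1. In (ii), the worst-case risk is at least $\mathcal E(N,3,T)^2$, and Theorem 2.1 applies again. ∎

## 3 Proofs of the upper bounds in Theorems 2.1 and 2.3

### 3.1 A three-layer table decoder

Let $\lambda>1$, and let $y\ge0$ satisfy $\{y\}\le1-1/\lambda$. The parity $b(y)$ of $\lfloor y\rfloor$ satisfies
$$b(y)=\tfrac12-\tfrac\lambda2\bigl[\tau(y+1/\lambda)-\tau(y)\bigr],\qquad\{y\}=\begin{cases}\tau(y),&b(y)=0,\\1-\tau(y),&b(y)=1.\end{cases}\tag{3.1}$$
Next let $G=2^{g+1}$ and $m=\sum_{\iota\ge0}\theta_\iota G^\iota$, with integer digits $0\le\theta_\iota<2^g$. Then $\{mG^{-\iota}\}<1/2$ for all integers $\iota\ge0$, so
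$$\theta_\iota=\tfrac12\bigl[G\,\tau(2mG^{-\iota-1})-\tau(2mG^{-\iota})\bigr].\tag{3.2}$$

**Proposition 3.1 (Table decoder).** *There is a constant $C_d$ with the following property. Let $K=2^s\ge2$, $\nu=2^a\ge1$, and $g\in\mathbb N$ satisfy*
$$\log T\ge C_d\bigl(gK^d\nu^{-2}+g+\log(K\nu)\bigr).$$
*For every table $\theta:\{0,\dots,K-1\}^d\to\{0,\dots,2^g-1\}$, some DTA network with three hidden layers, width at most $C_d\nu$, and radius at most $T$ is within $1/T$ of $\theta(\lfloor Kx\rfloor)$ outside a set of measure $T^{-1/4}$.*

*Proof.* **Step 1: the codes.** The binary digits of $\lfloor Kx\rfloor$ are $b(2^ix_j)$ for $1\le i\le s$ and $1\le j\le d$. Mark the last digit of each coordinate. Then mark leading digits until $2a$ more are marked or none remain.

Up to $a$ of the marked leading digits form the *row*. The other marked digits, at most $a+d$ in number, form the *column*. The unmarked digits form an address $\iota<\lceil K^d/\nu^2\rceil$. Let $m_{\rho\gamma}$ list the entries with row $\rho$ and column $\gamma$ in base $G$, as in (3.2). For large $C_d$, the numbers $m_{\rho\gamma},G,K^d,\nu$ are at most $T^{1/50}$.

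**Step 2: the layers.** Put $\lambda=T^{1/3}$. The first layer carries $x$ and the two waves in (3.1) for each marked digit. Outside a set of measure $(2a+d)/\lambda$, the marked digits are affine in its outputs. So are the Hamming distances $D_\rho$ and $D_\gamma$ from the actual row and column to $\rho$ and $\gamma$.

The column contains all the last digits. Hence (3.1) gives, for each $\gamma$, an affine function $\iota_\gamma$ of the first-layer outputs that equals $\iota$ when the actual column is $\gamma$. The second layer carries the row digits and computes
$$e_\gamma=1+\mathtt{DTA}\bigl(-(g+1)\iota_\gamma-\lambda D_\gamma\bigr).$$
This equals $G^{-\iota}$ for the actual column and lies in $(0,2^{-\lambda/2})$ otherwise. The third layer computes
$$o_{\rho,i}=\mathtt{DTA}\Bigl(2G^{-i}\sum_\gamma m_{\rho\gamma}e_\gamma-\lambda D_\rho\Bigr),\qquad i=0,1.$$

Up to an error $T2^{-\lambda/2}$, the number $\frac12(Go_{\rho,1}-o_{\rho,0})$ is the required entry for the actual row, and $(1-G)/2$ for every other row. The output sums these numbers and subtracts the known constant. All parameters are at most $T$ in modulus. ∎

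### 3.2 Proof of the upper bound in Theorem 2.1

**Step 1: resolutions.** Let $k=\lfloor N/(2C_d)\rfloor$. For $j\le k$, let $\nu_j$ be the largest power of two not exceeding $\max\{1,k2^{-j}\}$. Then $\nu_j\ge k2^{-j-1}$ and $\sum_j\nu_j\le2k$.

Let $A$ be the least even integer with $A\ge12+\log^{(\lfloor(k-1)/2\rfloor)}T$. Set $r_1=0$, $r_2=A$, and $r_{j+1}=2^{r_j/2}$ for $j\ge2$. For $j\ge2$ we have $r_j\ge4j$ and $r_{j+2}\ge e^{r_j}$. Consequently,
$$r_{k+1}\ge T,\qquad4^jr_{j+1}2^{-r_j}\le4A\quad(j\ge1).$$

Let $s$ be the largest integer with $2^{ds}\le ck^2(\log T)/A$, where $c=c(d)$ is small. If $s\le0$, the zero network suffices. Otherwise put $s_j=\max\{s-r_j,0\}$ and $h_j=2^{-\lfloor\beta s_j\rfloor}$. Note that $s_{k+1}=0$.

**Step 2: tables.** Given $f\in\mathcal H^\beta$, let $f_j=0$ if $s_j=0$, and otherwise let
$$f_j(x)=h_j\bigl\lfloor h_j^{-1}f(2^{-s_j}\lfloor2^{s_j}x\rfloor)\bigr\rfloor.$$
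Then $|f-f_j|\le2h_j$. For $s_j>0$, the function $(f_j-f_{j+1})/h_j$ is an integer table on the grid of side $2^{-s_j}$, bounded by $2^{s_j-s_{j+1}+2}$. After a shift, its entries have $g_j=s_j-s_{j+1}+4\le2r_{j+1}$ bits. Moreover,
$$g_j2^{ds_j}\nu_j^{-2}\le32A\,2^{ds}k^{-2}\le32c\log T,\qquad g_j+\log(2^{s_j}\nu_j)\lesssim\log(N\log T).$$
Thus Proposition 3.1 applies with radius $\sqrt T$.

Place these networks in parallel and add their outputs with weights $h_j$, undoing the shifts. The result has width at most $N$ and radius at most $T$. It is within $kT^{-1/2}$ of $f_1$ outside a set of measure $kT^{-1/8}$. Since $T\ge N^C$, its error after clipping is $\lesssim h_1\lesssim[A/(N^2\log T)]^{\beta/d}$. ∎

### 3.3 Proof of Theorem 2.3

The lower bound is (2.1). For the upper bound, Section 3.2 lets us assume $N\le\log T$. Take the largest powers of two $\nu$, $K=2^s$, and $R$ with
$$\nu\le N/(4C_d),\qquad K^d\le c\nu^2\log T,\qquad R^d\le\tfrac12\log\log T,$$
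where $c=c(d)$ is small. Then $s\lesssim R^d$.

With $h=2^{-\lfloor\beta s\rfloor}$, the integers $\lfloor f(\ell/K)/h\rfloor$ differ by at most one on adjacent cells. Group the cells into cubical blocks of $R^d$ cells. A block is determined by its corner value and its *shape*, the array of differences from that value. There are at most $3^{R^d}$ shapes.

Both the corner value and the index $w$ of the shape have $\mathcal O(R^d)$ bits. Proposition 3.1, with grid size $K/R$ and radius $\sqrt T$, computes them in three layers.

By (3.1), $\{y\}=\tau(\tau(y)+b(y))$. Thus $4d$ more neurons per layer compute the coordinates $R\{Kx_j/R\}-\{Kx_j\}$ of the cell within its block. Enumerate these positions by $\pi<R^d$. Outside a set of measure $\mathcal O(T^{-1/8})$, the integer $\iota=R^dw+\pi$ is affine in the third-layer outputs, up to an error $R^dT^{-1/2}$.

List all entries of all shapes, shifted by $dR$, as the digits of one integer $m$ in a base $G=\mathcal O(R)$. Since $3^{R^d}\le(\log T)^{0.55}$, we have $mG\le T^{1/10}$. The fourth layer computes $G^{-\iota-1}$, and the fifth applies (3.2), with total error at most $T^{-1/4}$. The corner value is rescaled into $[0,1]$ and carried through both layers.

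Adding the two values, multiplying by $h$, and clipping gives error $\lesssim h\lesssim[N^2\log T]^{-\beta/d}$. ∎

## 4 Proof of Theorem 2.2

From now on, $C$ denotes an absolute constant, and $X^+$ denotes a bound of the form $\exp^{(C)}(X)$. Both may change between occurrences. A hypothesis such as $n\ge X^+$ is understood with a suitable such $C$.

### 4.1 Reduction to readers

The following normal form describes a network once the branch used by each neuron is fixed.

**Definition 4.1 (Reader).** Let $r=2N$, and identify $\mathbb R^N$ with the first $N$ coordinates of $\mathbb R^r$. A *reader* of size $N$ and radius $T$ consists of the following data, with all coefficients bounded by $T$.

1. Affine functions $\ell_k,\ell_k'$ on $\mathbb R^d$, for $k\le N$. An affine combination of the $x_i$, the $\{\ell_k\}$, and the $e^{\ell_k'}$ is called *first-order*.
2. First-order functions $y_1,\dots,y_N$. A first-order function plus a linear combination of the $e^{y_k}$ is called *second-order*.
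3. A vector $u=(u_1,\dots,u_r)$ of second-order functions, of which $u_1,\dots,u_N$ are first-order.
4. Second-order functions $G_0,\dots,G_N$, and vectors $c\in\mathbb R^r$ and $b,w_1,\dots,w_N\in\mathbb R^N$.

Put $z(x)=\{u(x)\}$, coordinatewise, and
$$v_j(x,z)=G_j(x)+w_j\cdot z,\qquad\Phi(x,z)=G_0(x)+c\cdot z+\sum_{j=1}^Nb_je^{v_j(x,z)}.$$
Given $f$ and $\varepsilon$, a point $x\in[0,1]^d$ is a *fit point* if all the exponents $\ell'_k(x)$, $y_k(x)$, $v_j(x,z(x))$ are nonpositive and $|\Phi(x,z(x))-f(x)|\le\varepsilon$.

**Proposition 4.1.** *Let $X_0\ge\max\{N,d/\beta,C\}$, $T\ge\exp^{(CN)}(X_0)$, and $\varepsilon=(X_0/\log T)^{\beta/d}$. There is $f\in\mathcal H^\beta$ with $|f|\le1/2$ whose fit points have measure less than $1/X_0$ for every reader of size $N$ and radius $T$.*

*Proof of Theorem 2.2.* A DTA neuron with preactivation $t$ outputs $2^t-1$, $2\{t/2\}$, or $2-2\{t/2\}$. In case (c), it outputs $2^t-1$ or $t-\{t\}$. Nested fractional parts are removed by the identity
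$$\Bigl\{G+\sum_{l=1}^nw_l\{u_l\}\Bigr\}=\Bigl\{G+\sum_{l=1}^n\lfloor w_l\rfloor u_l\Bigr\}+\sum_{l=1}^n\{w_l\}\{u_l\}-\chi,\tag{4.1}$$
where the carry $\chi$ lies in $\{0,\dots,n\}$.

At a point $x$, record the formula and the carry used by each neuron. There are at most $(3NL+3)^{NL}$ records. We claim that each record turns the unclipped network into a reader of size $NL$.

In cases (a) and (c), the first-layer outputs are first-order. The second-layer outputs are then affine in second-order functions and in fractional parts of first-order functions. So each third-layer preactivation has the form $v_j(x,z(x))$. On the exponential branch it contributes a term $b_je^{v_j}$. On the other branch, (4.1) adds one second-order coordinate to $u$.

In case (b), apply (4.1) layer by layer. Before the exceptional layer, all outputs are affine in fractional parts of affine functions. The outputs of that layer are second-order. Each later neuron adds one second-order coordinate to $u$, and $b=0$.

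In all cases the coefficients are at most $T^{5L}$, and unused data are set to zero. This proves the claim. At each $x$, the network agrees with the reader given by its record at $x$, and all exponents of that reader are nonpositive at $x$.

Apply Proposition 4.1 with size $NL$, radius $T^{5L}$, and $X_0=\exp^{(3)}(A+NL+C')$, where $C'=C'(d,\beta,p)$ is large. The number of records is at most $X_0/2$. Hence every network differs from $f$ by more than $\varepsilon$ on at least half of the cube. Since $|f|\le1/2$ and $\varepsilon<1/2$, this remains true after clipping. The $L^p$ error is therefore at least
$$2^{-1/p}\bigl(X_0/(5L\log T)\bigr)^{\beta/d}\ge(A/\log T)^{\beta/d}.\qquad∎$$

The lower bound in Theorem 2.1 follows. If the iterated logarithm there exceeds one, take it as $A$ in Theorem 2.2. Otherwise use (2.1).

### 4.2 Three tools

An *exponential polynomial of format $X$* is a function $P(x,e_1,\dots,e_m)$ on $\mathbb R^n$, where $e_i=\exp P_i(x,e_1,\dots,e_{i-1})$. Here $n$, $m$, and the degrees of the real polynomials $P,P_i$ are at most $X$. By Khovanskii's theorem, its zero set has at most $2^{CX^2}$ connected components, whatever the coefficients (Khovanskii 1991; Gabrielov and Vorobjov 2004, Corollary 3.3).

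**Lemma 4.1.** *Let $g$ have format $X$, and divide $[-1,2]^n$ into closed cubes of side $1/R$, with $R\in\mathbb N$. For all but finitely many $\lambda$, the set $\{g=\lambda\}$ meets at most $2^{CX^2}R^{n-1}$ cubes.*

*Proof.* Exclude the values of $g$ at the vertices. For each cube meeting the level set, take a face of least dimension that meets it. This face has positive dimension, and its relative boundary misses the level set. It therefore contains a whole component of the intersection of the level set with its affine span. There are at most $2^n(3R+1)^{n-1}$ such spans, and each component serves at most $2^n$ cubes. ∎

For $h\in\mathbb R^N$, let $E_h$ be the part of $h\cdot u$ that is a combination of the $e^{\ell'_k}$. Let $\kappa_h(x)$ be the Frobenius norm of the Hessian of $E_h$ at $x$. For fixed $x$, this is a seminorm in $h$.

The next proposition says that strongly curved first-order phases behave like noise. They can be moved without spoiling the fit.

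**Proposition 4.2 (Free directions).** *Let $X\ge\max\{N,d/\beta,C\}$, $\log T\ge X^+$, and $\varepsilon\ge1/\log T$. Fix $f\in\mathcal H^\beta$ and a reader of size $N$ and radius $T$. For every fit point $x$ outside a set of measure $1/X$, there is a subspace $H\subseteq\mathbb R^r$, spanned by integer vectors of norm at most $X^+$, such that:*

- *(a) if $\zeta\in H$ and $|\zeta|\le1/X^+$, then $v_j(x,z(x)+\zeta)\le1$ for all $j$, and $|\Phi(x,z(x)+\zeta)-f(x)|\le3\varepsilon$;*
- *(b) the space $\mathbb R^N\cap H^\perp$ has a basis of integer vectors $h$ with $|h|\le X^+$ and $\kappa_h(x)\le T^{1/X}$.*

The last tool produces an integer relation at any scale $\delta$ at which many targets are reproduced.

**Proposition 4.3 (Forced relation).** *Let $r\le Z$, $2\le Q\le Z$, $n\ge Z^+$, $|I|\le n$, and $e^{-\sqrt n}\le\delta\le1$. Let $\Lambda\subset\mathbb R^I$ be a lattice containing $\mathbb Z^I$ with index at most $e^{Zn}$. Let $V$ be spanned by at most $Z$ vectors of $\Lambda$ of norm at most $Z$.*

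*Let $f_0\in\mathbb R^I$, and let $S\subseteq\{0,\dots,Q-1\}^I$ have at least $e^{3n}$ elements. Suppose that for each $\omega\in S$, the vector $f_0+\delta\omega$ lies in $[-1,1]^I$ and within $\delta/8$ of*
$$V+\sum_{l=1}^rc^\omega_lz^\omega_l,\qquad\text{where }c^\omega\in\mathbb R^r,\quad z^\omega_l\in\Lambda,\quad|z^\omega_l|\le Z.$$
*Then some $\omega\in S$ and $a\in\mathbb Z^r$ satisfy $|a|\le Z^+$ and $0<|c^\omega\cdot a|\le Z^+\delta$.*

These two propositions are proved in Appendices A and B.

### 4.3 Proof of Proposition 4.1

Set $X_1=X_0^4$ and
$$Y_k=\exp^{(C_1)}(X_k),\qquad Q_k=\lceil\exp^{(2)}(Y_k)\rceil,\qquad X_{k+1}=\exp^{(C_2)}(Q_k).$$
The absolute constant $C_1$ is chosen first, so that $Y_k$ exceeds every bound $X_k^+$ below. Then $C_2$ is chosen so that $X_{k+1}$ exceeds every bound $Q_k^+$ below. With $K=3N+1$, the hypothesis on $T$ lets us assume $\log T\ge X_{K+2}$.

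**Step 1: a random target.** Let $m_k=\lfloor(Q_k^4\varepsilon)^{-1/\beta}\rfloor$ and
$$\psi_k(y)=\min\{1,Q_k\operatorname{dist}(y,\mathbb R^d\setminus[0,1]^d)\}.$$
For independent uniform $\omega_{k,i}\in\{0,\dots,Q_k-1\}$, define
$$f^\omega(x)=\sum_{k=1}^KQ_k\varepsilon\sum_{i\in\{0,\dots,m_k-1\}^d}\omega_{k,i}\,\psi_k(m_kx-i).$$
The $k$th summand is bounded by $Q_k^2\varepsilon$ and has Lipschitz constant at most $Q_k^3\varepsilon m_k$. Its Hölder seminorm is thus at most $Q_k^3\varepsilon m_k^\beta\le1/Q_k$. Hence $f^\omega\in\mathcal H^\beta$ and $|f^\omega|\le1/2$.

Suppose that every $f^\omega$ has a reader whose fit points have measure at least $1/X_0$, and fix one for each $\omega$. Discard the points at which, for some $k$, the bump of the containing cell is not equal to one. This removes measure at most $\sum_k2d/Q_k\le1/(2X_0)$.

**Step 2: a scale at which nothing changes.** For each reader and each $x$, define
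$$\mathcal L_k=\operatorname{span}\{a\in\mathbb Z^r:|a|\le X_k,\ |c\cdot a|\le X_k\varepsilon\},$$
$$\mathcal S_k(x)=\operatorname{span}\{h\in\mathbb Z^N:|h|\le X_{K+1},\ \kappa_h(x)\le T^{1/X_k}\}.$$
The first sequence increases in $\mathbb R^{2N}$, and the second decreases in $\mathbb R^N$. So for every $(\omega,x)$, some $k\le K$ satisfies
$$\mathcal L_k=\mathcal L_{k+1},\qquad\mathcal S_k(x)=\mathcal S_{k+1}(x).\tag{4.2}$$

By averaging, we can fix $k$, and all $\omega_{k',i}$ with $k'\ne k$, so that the following holds. For a proportion at least $1/(4KX_0)\ge2/X_k$ of the remaining choices $\omega$, condition (4.2) holds on a set $\Omega^\omega$ of retained fit points of measure at least $2/X_k$. Keep only these $\omega$.

Write $X,Y,Q,m$ for $X_k,Y_k,Q_k,m_k$. Put $X'=X_{k+1}$, $n=m^d$, and $\delta=Q\varepsilon$. Then
$$(\log T)/Q^+\le n\le\log T.$$
By (4.2) and Cramer's rule, each generator of $\mathcal S_k(x)$ is a combination of at most $N$ generators of $\mathcal S_{k+1}(x)$, with coefficients at most $(NX_{K+1})^N$. Thus, for $x\in\Omega^\omega$ and integer $h$ with $|h|\le X_{K+1}$,
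$$\kappa_h(x)\le T^{1/X}\quad\Longrightarrow\quad\kappa_h(x)\le T^{2/X'}.\tag{4.3}$$

**Step 3: removal of the noise.** Fix $\omega$ and apply Proposition 4.2. There are at most $X^+$ choices for $H$ and for the basis $h_1,h_2,\dots$ in (b). They are therefore constant on a subset of $\Omega^\omega$ of measure at least $1/X^+$.

Let $\mathrm{pr}:\mathbb R^r\to\mathbb R^N$ be the coordinate projection, and let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto $\mathrm{pr}\,H$. The kernel of $\Pi$ is spanned by the $h_i$. Choose a linear map $\Psi:\mathbb R^N\to H$ with $\mathrm{pr}\,\Psi=\Pi$, whose entries are ratios of integers of modulus at most $X^+$.

Rounding $\mathrm{pr}\,z(x)$ to a rational grid of mesh $1/X^+$ gives the same vector $\theta$ on a further subset of measure at least $1/X^+$. Define
$$z^*(x)=z(x)+\Psi\bigl(\theta-\mathrm{pr}\,z(x)\bigr).$$
If the grid is fine enough, (a) gives on this subset
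$$v_j(x,z^*(x))\le1,\qquad|\Phi(x,z^*(x))-f^\omega(x)|\le3\varepsilon.\tag{4.4}$$
The vector $\mathrm{pr}\,z^*=\Pi\theta+(1-\Pi)\,\mathrm{pr}\,z$ is affine in the numbers $h_i\cdot z$, with coefficients at most $Y$. The affine map $z\mapsto z^*$ has coefficients in $q^{-1}\mathbb Z\cap[-Y,Y]$ for some positive integer $q\le Y$.

Finally, apply Lemma 4.1 to each $\kappa_{h_i}^2$, at a level between $T^{4/X'}$ and $4T^{4/X'}$. Take $R=X^+$ so large that the cubes meeting these level sets cover at most half of our subset. Choose the remaining cube containing most of it. This leaves a set $\widetilde\Omega^\omega$ of measure at least $1/Y$ on which (4.4) holds. By (4.3), $\kappa_{h_i}\le2T^{2/X'}$ throughout that cube. Hence on $\widetilde\Omega^\omega$,
$$E_{h_i}\text{ is within }dT^{2/X'}\text{ of an affine function.}\tag{4.5}$$

**Step 4: linearization.** Consider the $n$ points $x_i=(i+\xi)/m$, where $i\in\{0,\dots,m-1\}^d$. Average over $\xi\in[0,1)^d$, and then choose the most frequent set of indices. We obtain $\xi$ and a set $I$ with $|I|\ge n/(2Y)$ such that, for a proportion at least $2^{-n}Y^{-2}$ of all $\omega$, every $x_i$ with $i\in I$ lies in $\widetilde\Omega^\omega$. Keep only these $\omega$, and regard functions of $x$ as vectors in $\mathbb R^I$.

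Call a vector $g$, depending on $\omega$, *$\sigma$-thin* if it always lies within $T^{-\sigma}$ of a subspace from a fixed list. The list must be independent of $\omega$ and contain at most $\exp(Y^Cn)$ subspaces, each of dimension at most $D=Q^+$. We use three rules, valid for $1\le\sigma\le30$. They are nested only a bounded number of times, so all constants remain absolute.

*(i) A linear combination of at most $4N$ $\sigma$-thin vectors with coefficients at most $T^2$, plus any affine function, is $(\sigma-3)$-thin.*

Take sums of the listed subspaces and the space of affine functions.

*(ii) If $g$ is $\sigma$-thin and $g\le1$, then $e^g$ is $(\sigma-1)$-thin.*

Let $g_0$ approximate $g$ in a listed subspace $V$. Let $I'$ be the set where $g_0\ge-\sigma\log T$; there are at most $2^n$ choices for it. Outside $I'$ we have $e^g\le2T^{-\sigma}$.

The ball of radius $\sigma\log T$ in $V|_{I'}$ has an $e^{-n/D}$-net with at most $e^{2n}$ points. Let $g_1$ be a net point nearest to $g_0|_{I'}$. On $I'$,
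$$e^g=e^{g_1}\sum_{j\le P}\frac{(g_0-g_1)^j}{j!}+\mathcal O(T^{-\sigma}),\qquad P=\lceil\sigma D(\log T)/n\rceil\le Q^+.$$
The main term lies in the span of $e^{g_1}$ times the coordinatewise monomials of degree at most $P$ in a basis of $V|_{I'}$. This space has dimension at most $(P+1)^D\le Q^+$, and it depends only on $V$, $I'$, and $g_1$.

*(iii) Suppose that $g$ is $\sigma$-thin and $|g|\le T^{3/X'}$. If $g'-g\in\mathbb Z^I$ and $|g'|\le Y^2$, then $g'$ is $\sigma$-thin.*

The ball of radius $2T^{3/X'}$ in $V$ has a $1$-net with at most $(6T^{3/X'})^D\le e^n$ points, by the choice of $X'$. The integer vector $g-g'$ is within $Y^2+2$ of a net point. This leaves at most $e^n(3Y^2)^n$ choices for it, and we adjoin it to $V$.

We now apply the rules. On the grid, every affine function is congruent modulo one to an affine function bounded by $dm+1$. So $\{\ell_k\}$ is $30$-thin by (iii). Rules (i) and (ii) then make first-order functions $26$-thin and second-order functions $22$-thin.

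Let $h$ be one of the $h_i$, padded with zeros to a list of length $N$. Write $h\cdot u$ as an affine function plus $E_h+\sum_k\alpha_k\{\ell_k\}$. Modulo one,
$$\alpha_k\{\ell_k\}\equiv\lfloor\alpha_k\rfloor\ell_k+\{\alpha_k\}\{\ell_k\}.$$
Collect all affine terms, including the one from (4.5), and reduce them modulo one. This shows that $h\cdot z$ is congruent to a $26$-thin vector bounded by $T^{3/X'}$. By (iii), $h\cdot z$ is $26$-thin.

Since $w_j\in\mathbb R^N$, Step 3 now shows that $v_j(x,z^*)$ is $19$-thin. By (4.4), (i), and (ii), the vector
$$G^*=\Phi(x,z^*)-c\cdot z^*$$
is $15$-thin. Also, each $qz_l^*$ is congruent modulo $\mathbb Z^I$ to an integer combination $u^*_l$ of $u_1,\dots,u_r$, which is $15$-thin. All the vectors $G^*,u_l^*$ are bounded by $T^2$.

Choose the most frequent tuple of listed subspaces, and let $V_0$ be their sum. It has dimension $D\le Q^+$. For a proportion at least $\exp(-Y^Cn)$ of all $\omega$, the vectors $G^*,u_l^*$ are within $T^{-15}$ of $V_0$. Since $\log Q\ge e^Y$, the restrictions of these $\omega$ to $I$ form a set $S$ with
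$$|S|\ge Q^{n/(2Y)}\exp(-Y^Cn)\ge e^{3n}.$$
Keep one $\omega$ for each restriction.

**Step 5: a new relation.** By Auerbach's lemma, $V_0$ has a basis of vectors of norm one in which every $g\in V_0$ has coordinates at most $|g|$. Put $T_1=\lceil T^{20}\rceil$. Round the entries of the basis vectors to multiples of $1/T_1$, and divide the resulting vectors by $T_1$.

Let $V$ be their span, and let $\Lambda$ be the lattice they generate together with $\mathbb Z^I$. The index of $\mathbb Z^I$ in $\Lambda$ is at most $T_1^{2D}\le e^{Q^+n}$. Rounding coordinates shows that $G^*$ is within $T^{-14}$ of $V$. Likewise, $qz_l^*$ is within $T^{-14}$ of some $z^\omega_l\in\Lambda$ with $|z_l^\omega|\le Y^3$.

Write $c=c'+c''$ with $c'\in\mathcal L_k$ and $c''\perp\mathcal L_k$. A basis of $\mathcal L_k$ chosen from its generators has an integer Gram matrix, so $|c'|\le X^+\varepsilon$. Thus $|c'\cdot z^*|\le Y^4\varepsilon$.

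On $I$ we have $f^\omega=f_0+\delta\omega$, with $f_0$ fixed. By (4.4), this vector is within $(Y^4+4)\varepsilon\le\delta/8$ of $V+\sum_l(c_l''/q)z^\omega_l$.

Apply Proposition 4.3 with $Z=Q^+$. For one of the readers, it gives $a\in\mathbb Z^r$ with
$$|a|\le Q^+,\qquad0<|c''\cdot a|\le Q^+\varepsilon.$$
Then $a\notin\mathcal L_k$. However, $|c\cdot a|\le Q^+\varepsilon$, so $a\in\mathcal L_{k+1}$. This contradicts (4.2). ∎

## 5 Conclusion

With three hidden layers, DTA networks lose a logarithm iterated $\Theta(N)$ times, and the entropy bound becomes attainable at width $\Theta(\log^*T)$. Greater depth does not remove the loss at fixed size unless the exponential branch is used in two layers. With two such layers, depth five suffices.

The least depth at which a fixed-width DTA network attains the entropy bound is therefore four or five. We do not decide between them, since Theorem 2.2 covers depth four only when one layer is exponential. The number of iterations in Theorem 2.1 is determined only up to a constant factor, and our width thresholds grow exponentially with $d$.

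## Appendix A. Proof of Proposition 4.2

We cover the fit points by progressions along which $u$ is nearly polynomial. On each progression, $z$ equidistributes in the directions of a rational subspace $H$. Lemma 4.1 then shows that few points of the progression are close to violating the fit conditions. Write $\mathrm e(t)=e^{2\pi it}$.

### A.1 Two lemmas on polynomial phases

**Lemma A.1 (Weyl).** *Let $P$ be a real polynomial of degree at most $m$, with coefficient $\alpha$ at $j^m$. Let $m\ge1$ and $\Gamma\ge2$. Suppose that $|\sum_j\mathrm e(P(j))|\ge J/\Gamma$, where $j$ runs over an interval of integers in $[0,J)$. Then some positive integer $q\le\Gamma^{m^+}$ satisfies $\|q\alpha\|_{\mathbb T}\le\Gamma^{m^+}J^{-m}$.*

*Proof.* We may assume $J\ge\Gamma^{m^+}$, since otherwise $q=1$ works. Weyl differencing (Vaughan 1997, Section 2.2) gives
$$(J/\Gamma)^{2^{m-1}}\le(2J)^{2^{m-1}-m}\sum_{|h_1|,\dots,|h_{m-1}|<J}\min\bigl\{J,\|m!\,\alpha h_1\cdots h_{m-1}\|_{\mathbb T}^{-1}\bigr\}.$$
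Thus $\|m!\,\alpha h_1\cdots h_{m-1}\|_{\mathbb T}\le\Gamma_1/J$ for a proportion at least $1/\Gamma_1$ of the tuples, where $\Gamma_1=\Gamma^{m^+}$.

We use Vinogradov's lemma (Green and Tao 2012, Lemma 3.2) in the following form. Suppose that $\|\gamma h\|_{\mathbb T}\le\eta$ for a proportion at least $\rho$ of the integers $|h|<J$, where $\rho\le1/2$, $\eta\le\rho^C$, and $J\ge\rho^{-C}$. Then $\|k\gamma\|_{\mathbb T}\le\rho^{-C}\eta/J$ for some positive integer $k\le\rho^{-C}$.

Apply this to $h_1,\dots,h_{m-1}$ in turn, each time keeping the most frequent $k$. Each application gains a factor $1/J$ and raises $\Gamma_1$ to an absolute power. ∎

**Lemma A.2 (Factorization).** *Let $\alpha_1,\dots,\alpha_D\in\mathbb R^r$, where $2\le r\le D$. Let $J\in\mathbb N$ and $Z\ge1$. There are $\Gamma\in[D,(DZ)^+]$, a positive integer $q\le\Gamma$, and a polynomial identity*
$$\sum_{m=1}^D\alpha_mj^m=\sum_{m=1}^D(\gamma_m+\epsilon_m)j^m+Bg(j)$$
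*with the following properties.*

- *We have $q\gamma_m\in\mathbb Z^r$ and $|\epsilon_m|\le\Gamma J^{-m}$.*
- *The matrix $B$ is integral, has $r'\ge0$ independent columns, and satisfies $|B|\le\Gamma$.*
- *For every progression $\mathcal P\subset[0,J)$ of integers with difference $q$, and every $\nu\in\mathbb Z^{r'}$ with $0<|\nu|\le\Gamma^Z$,*
$$\Bigl|\sum_{j\in\mathcal P}\mathrm e(\nu\cdot g(j))\Bigr|\le J\Gamma^{-Z}.\tag{A.1}$$

*Proof.* Let
$$L_m(\Delta)=\operatorname{span}\{h\in\mathbb Z^r:|h|\le\Delta,\ \|h\cdot\alpha_m\|_{\mathbb T}\le\Delta J^{-m}\}.$$
Take $Z'=ZD^+$ sufficiently large. These spaces increase with $\Delta$. Hence for some $\Delta=D^{(Z')^i}$ with $0\le i\le rD$, we have $L_m(\Delta)=L_m(\Delta^{Z'})=:L_m$ for all $m$.

Choose a basis of $L_m$ among the generators of $L_m(\Delta)$. For each basis vector $h$, require $h\cdot\gamma_m$ to be a nearest integer to $h\cdot\alpha_m$, and $h\cdot\epsilon_m$ to be the remainder. Solve both systems by Cramer's rule. Then $\alpha_m'=\alpha_m-\gamma_m-\epsilon_m$ lies in $L_m^\perp$.

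Let the columns of $B$ be an integer basis of the space $\sum_mL_m^\perp$. Write $\alpha_m'=Ba_m$ and $g(j)=\sum_ma_mj^m$. Cramer's rule gives the first two properties with $\Gamma=\Delta^{D^+}$, where the exponent does not depend on $Z'$.

Suppose that (A.1) fails for $\nu$. Put $q'=\det(B^\top B)$ and $h=q'B(B^\top B)^{-1}\nu$. Then $h$ is a nonzero integer vector in the range of $B$, and $h\cdot\alpha_m'=q'\nu\cdot a_m$ for all $m$. Since $h\notin\bigcap_mL_m$, there is a largest $m$ with $h\notin L_m$. The polynomial $\nu\cdot g$ then has degree at most $m$.

Lemma A.1, applied along $\mathcal P$, gives a positive integer $q''\le\Gamma^{ZD^+}$ with
$$\|q''q^m\nu\cdot a_m\|_{\mathbb T}\le\Gamma^{ZD^+}J^{-m}.$$
Multiply by $q'$, and restore $\gamma_m$ and $\epsilon_m$. The vector $h'=q''q^mh$ satisfies $|h'|\le\Delta^{Z'}$ and $\|h'\cdot\alpha_m\|_{\mathbb T}\le\Delta^{Z'}J^{-m}$. Thus $h'\in L_m$, a contradiction. ∎

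### A.2 Completion of the proof

Put $J=\lceil T^{1/(8NX)}\rceil$ and $D=32N\lceil X\rceil$. Then $J^{3N+4}\le T^{1/X}$ and $T^{2/D}\le J^{1/2}$.

**Step 1: the step of the progressions.** For $\xi\in(0,1]^d$, Dirichlet's theorem gives a positive integer $n_\xi\le J^{3N}$ such that $t=n_\xi J^{-3N-3}\xi$ satisfies
$$|t|\le J^{-3},\qquad\|\nabla\ell_k\cdot t\|_{\mathbb T}\le J^{-3}\quad(k\le N).$$
Along a progression $x+jt$, each $\{\ell_k\}$ changes by a fixed number of modulus at most $J^{-3}$ per step, except when it jumps.

Between jumps, all first- and second-order functions extend to exponential polynomials in the real variable $j$. For $h\in\mathbb Z^N$, the derivative of the extension of $h\cdot u$, at a point $x$ of the progression, is
$$\Theta_h(x)=t\cdot\nabla E_h(x)+\text{a constant independent of }x.$$
We claim that $\xi$ can be chosen so that, outside a set of measure $J^{-1/4}$, all integer $h$ with $|h|\le\log T$ satisfy
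$$\|\Theta_h(x)\|_{\mathbb T}\le J^{-1/2}\quad\Longrightarrow\quad\kappa_h(x)\le T^{1/X}.\tag{A.2}$$

If $\kappa_h(x)>T^{1/X}$, the Hessian of $E_h$ has an entry of modulus at least $J^{3N+4}/d$. For uniform $\xi$, we then have $|\nabla\Theta_h(x)|\ge1$ with probability at least $1-2d/J$.

Now fix $t$ and a coordinate $i$. By Khovanskii's theorem, each line in direction $i$ splits into at most $X^+$ intervals on which $\partial_i\Theta_h$ is monotone and $|\partial_i\Theta_h|-1$ has constant sign. Consider such an interval in the cube on which $|\partial_i\Theta_h|\ge1$, and let $\eta\le1/4$.

On this interval, the set where $\|\Theta_h\|_{\mathbb T}\le\eta$ has length at most $6\eta$. Indeed, its component at the slower end has length at most $2\eta$. Every other component is at most $4\eta$ times as long as the adjacent gap on its slower side.

Sum over $i$ and $h$, and average over $\xi$. For some $\xi$, the exceptional set has measure at most $(3\log T)^NX^+J^{-1/2}\le J^{-1/4}$. This proves the claim.

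**Step 2: polynomial stretches.** The cube is a disjoint union of maximal progressions with step $t$. Their first points form a set of measure at most $dJ^{-3}$. The measure of a Borel subset of the cube is the integral, over first points, of its number of points on the corresponding progression. The fit points for which the proposition fails form a Borel set, so it suffices to count them on each progression.

Cut each progression into runs of $J^2$ points. Discard the incomplete run and all runs containing a jump. A progression of length $P$ has at most $N(PJ^{-3}+1)$ jumps, so the total loss has measure at most $X^+/J$.

On a remaining run, let $U$ be the extension of $u$. By Khovanskii's theorem, the run splits into at most $X^+$ intervals on which all $\ell_k'$, $y_k$, and $U_l^{(D+1)}\pm J^{-D-1}$ have constant signs. On an interval containing a fit point, $|U|\le T^2$.

If also $|U_l^{(D+1)}|>J^{-D-1}$ on this interval, a finite difference of order $D+1$ shows that its length is at most
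$$2(D+2)JT^{2/(D+1)}\le X^+J^{3/2}.$$
Discard these short intervals and those without fit points. Cut the others into stretches of $J$ points. The fit points lost form a proportion at most $X^+J^{-1/2}$ of the run.

On each stretch $x_0+jt$, $0\le j\le J-1$, Taylor's theorem gives
$$U(j)=\alpha_0+\sum_{m=1}^D\alpha_mj^m+\varrho(j),\qquad|\varrho|\le1,\quad|\varrho'|\le1/J.$$
Apply Lemma A.2, with $Z=X^+$ to be fixed in Step 4. Let $H$ be the range of $B$.

**Step 3: property (b).** The space $\mathbb R^N\cap H^\perp$ has a basis of vectors $h\in q\mathbb Z^N$ with $|h|\le X^+$. For these vectors, $h^\top B=0$ and $h\cdot\gamma_m\in\mathbb Z$. Hence $\Theta_h(x_0+jt)=h\cdot U'(j)$ is within $X^+/J$ of an integer. Now (A.2) gives (b).

**Step 4: property (a).** Fix a residue $j_0$ modulo $q$, and define
$$\mathsf z(s,\vartheta)=\Bigl\{\alpha_0+\sum_m\gamma_mj_0^m\Bigr\}+\sum_m\epsilon_m(Js)^m+\varrho(Js)+B\vartheta.$$
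For $j\equiv j_0$, we have $z(x_0+jt)=\mathsf z(j/J,\{g(j)\})-a$ for some $a\in\mathbb Z^r$ with $|a|\le\Gamma^3$.

For each such $a$, substitute $\mathsf z-a$ and the extensions of the $G_i$ into $\Phi$ and $v_i$. This gives exponential polynomials $\Phi_a$ and $v_{i,a}$ in $(s,\vartheta)$, of format at most $D$.

Divide $[-1,2]^{1+r'}$ into cubes of side $1/R$. Choose levels $\lambda\in(3\varepsilon/2,2\varepsilon)$ and $\lambda'\in(0,1)$ that avoid the exceptions in Lemma 4.1. Call a cube *bad* if it, or a cube touching it, meets one of the sets
$$\{\Phi_a=f(x_0)\pm\lambda\},\qquad\{v_{i,a}=\lambda'\}.$$
There are at most $\Gamma^{X^+}R^{r'}$ bad cubes. Take $R=\Gamma^{X^+}$ so large that this is at most $R^{1+r'}/(4X)$. Neither exponent depends on $Z$.

The Erdős–Turán–Koksma inequality (Drmota and Tichy 1997, Theorem 1.21) bounds the number of $j\in\mathcal P$ with $\{g(j)\}$ in a given cube of side $1/R$. For every $\Xi\in\mathbb N$, this number is at most
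$$|\mathcal P|R^{-r'}+\Bigl(\frac32\Bigr)^{r'}\Bigl(\frac{2|\mathcal P|}{\Xi}+\sum_{0<|\nu|\le\Xi}\Bigl|\sum_{j\in\mathcal P}\mathrm e(\nu\cdot g(j))\Bigr|\Bigr).$$
Let $\mathcal P$ consist of the $j\equiv j_0$ with $j/J$ in a given interval of length $1/R$. Choose $\Xi=\Gamma^{X^+}$, and then $Z=X^+$, sufficiently large. By (A.1), each cube contains $(j/J,\{g(j)\})$ for at most $2J/(qR^{1+r'})$ indices $j\equiv j_0$. Summing over residues, at most $J/(2X)$ points of the stretch fall into bad cubes.

Let $x=x_0+jt$ be any other fit point. Since $|f(x)-f(x_0)|\le J^{-2\beta}\le\varepsilon/2$, the inequalities
$$|\Phi_a-f(x_0)|<\lambda,\qquad v_{i,a}<\lambda'$$
hold at $(j/J,\{g(j)\})$. By continuity, they persist when $\vartheta$ moves by at most $1/R$. Now $\Gamma,R\le X^+$, and every $\zeta\in H$ equals $B\vartheta$ with $|\vartheta|\le X^+|\zeta|$. This proves (a).

The exceptional fit points have total measure at most $J^{-1/4}+X^+J^{-1/2}+1/(2X)\le1/X$. ∎

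## Appendix B. Proof of Proposition 4.3

We first make the coefficient vector independent of $\omega$. We then form more well-separated sums of the approximating vectors than the index of $\Lambda$ can distinguish.

**Step 1: common coefficients.** Every sublattice $\Lambda'\subseteq\Lambda$ has determinant at least $e^{-Zn}$. Indeed, $\Lambda'\cap\mathbb Z^I$ has determinant at least one and index at most $e^{Zn}$ in $\Lambda'$.

Among the sublattices whose span contains $V$, choose one minimizing
$$e^{\sqrt n\operatorname{rank}\Lambda'}\det\Lambda',$$
and let $W$ be its span. The minimum exists because $\Lambda$ is rational. It is at most $(e^{\sqrt n}Z\sqrt n)^Z\le e^n$, so
$$\dim W\le(Z+1)\sqrt n.$$
Let a bar denote orthogonal projection onto $W^\perp$. By minimality, any $s$ independent vectors of the lattice $\bar\Lambda$ span a parallelepiped of volume at least $e^{-s\sqrt n}$.

For each $\omega$, choose a maximal independent family $(\bar z_j^\omega)_{j\in\mathcal B}$ among the $\bar z_l^\omega$, and write
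$$\bar z_l^\omega=\sum_{j\in\mathcal B}\rho_{lj}\bar z_j^\omega,\qquad\gamma_j^\omega=\sum_lc^\omega_l\rho_{lj}.$$
By Cramer's rule, $\rho_{lj}$ is a ratio of two signed volumes. Each is at most $(Z\sqrt n)^r$ in modulus, and each is an integer multiple of the determinant of the lattice generated by the $\bar z_l^\omega$. Hence $\rho_{lj}$ is a ratio of integers of modulus at most $e^{2r\sqrt n}$.

The vector $\sum_j\gamma_j^\omega\bar z_j^\omega=\sum_lc_l^\omega\bar z_l^\omega$ has Euclidean length at most $2\sqrt n$. Cramer's rule therefore also gives $|\gamma_j^\omega|\le e^{2r\sqrt n}$.

Sort the $\omega$ by $\mathcal B$, by $\rho$, and by $\gamma^\omega$ to within $\delta/(8rZ\sqrt n)$. There are at most $\exp(Cr^3\sqrt n)\le e^n$ classes, so some class $S'$ has at least $e^{2n}$ elements. Fix $\omega_0\in S'$ and put $c=c^{\omega_0}$. For $\omega\in S'$, the vector
$$\sum_l(c_l^\omega-c_l)\bar z_l^\omega=\sum_j(\gamma_j^\omega-\gamma_j^{\omega_0})\bar z_j^\omega$$
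has length at most $\delta/8$. Thus $f_0+\delta\omega$ is within $\delta/4$ of some
$$F^\omega\in W+\sum_lc_lz_l^\omega.$$

**Step 2: a shattered box.** A *box* is a set $A\subseteq I$ together with two values $\omega_i^-<\omega_i^+$ for each $i\in A$. A set *shatters* the box if every choice of one value for each $i\in A$ extends to one of its elements.

A nonempty set shatters at least as many boxes as it has elements. To see this, split it into fibers over one coordinate and use induction. A box shattered by $t\ge1$ fibers gives $1+\binom t2\ge t$ boxes shattered by the whole set.

There are at most $2^nQ^{2s}$ boxes with $|A|\le s$. Hence $S'$ shatters a box with $|A|\ge n/(2\log Q)$.

Restrict to the coordinates in $A$, and put $\mu_i=f_0(i)+\delta(\omega_i^-+\omega_i^+)/2$. For every sign pattern, some $F^\omega-\mu$ has these signs and entries of modulus between $\delta/4$ and $Q\delta$.

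**Step 3: many separated sums.** Let $P=\lceil9Q^{2rZ+3}\rceil\le Z^+$. Given $y\in[-P\delta/4,P\delta/4]^A$, add $P$ vectors $F^\omega-\mu$ in succession, each pointing from the current sum toward $y$ in every coordinate.

At each step, a coordinate distance $\eta$ becomes at most $\max\{\eta-\delta/4,Q\delta\}$. The final sum is therefore within $Q\delta$ of $y$. Let $y$ run over a grid of spacing $4Q\delta$. We obtain at least
$$\bigl(P/(8Q)\bigr)^{|A|}>e^{(rZ+1)n}$$
sums. They are bounded by $PQ\delta$ and pairwise at least $2\delta$ apart.

**Step 4: the relation.** Each sum has the form $\sum_lc_l\mathsf z_l+w-P\mu$, with $\mathsf z_l\in\Lambda$, $|\mathsf z_l|\le PZ$, and $w\in W$. More than $e^n$ of the sums have the same classes of $\mathsf z_1,\dots,\mathsf z_r$ modulo $\mathbb Z^I$. Fix the tuple $(\mathsf z_l^0)$ of one of them. The $i$th entry of each of these sums is
$$\varphi_{i,a}(w)=\sum_lc_l\mathsf z^0_l(i)+c\cdot a+w(i)-P\mu_i$$
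for some $a\in\mathbb Z^r$ with $|a|\le2PZ$.

Consider the affine functions $\varphi_{i,a}-j\delta$ on $W$, for all such $i,a$ and all integers $|j|\le PQ$. There are at most $nZ^+$ of them. In dimension $D$, any $h$ affine functions have at most $(2h+1)^D$ sign patterns, with zero counted as a sign. Since $\dim W\le(Z+1)\sqrt n$, there are at most $e^n$ patterns here. So two of the sums have components $w,w'$ with the same pattern.

Choose a coordinate $i$ at which these two sums differ by at least $2\delta$. Write their entries as $\varphi_{i,a}(w)$ and $\varphi_{i,a'}(w')$. Equality of the sign patterns gives $|\varphi_{i,a}(w)-\varphi_{i,a}(w')|\le\delta$. Therefore
$$\delta\le|c\cdot(a-a')|\le3PQ\delta,\qquad|a-a'|\le4PZ.$$
Since $c=c^{\omega_0}$, the vector $a-a'$ is the required relation. ∎
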